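# Trees are nearly optimal among dynamic programming codes for rectangular tilings

Claude

*Autonomous unpublished manuscript*

Index Terms: *Image Compression, Universal Source Coding, Tree Weighting, Hidden Markov Model, Sum-Product Network, Specialist Model, Lower Bounds*

## Abstract

We study how well dynamic programming can compress a $d$-dimensional image of side $n$, relative to the best tiling of the image by $k$ boxes. Each box uses a distribution from a fixed finite class with at least two members, $d$ is fixed, and $n\ge k$. A *dynamic programming code* is one whose coding probability is computed from nonnegative functions of single pixels by weighted sums, maxima and products over disjoint sets of pixels. The sets may have any shape. Let $\tau_d(k)$ be the worst case number of pieces needed to refine a $k$-tiling by recursive axis-parallel cuts. We prove that every dynamic programming code of size $2^{k^{o(1)}}$ has redundancy at least $\tau_d(k)k^{-o(1)}$. Weighting or pruning over trees of cuts has polynomial size and redundancy $O(\tau_d(k)\log n)$, so it is optimal among these codes in every dimension, up to a factor $k^{o(1)}$. In three dimensions the optimum is $k^{4/3\pm o(1)}$, whereas Lee's specialist method achieves $O(k\log n)$ in polynomial time. We also show that a hidden Markov model with $s$ states, along any fixed scan, has redundancy $\Omega(k^d/\log^{d-1}s)$ when $\log s=o(k)$. The bounds use no complexity assumptions.

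## 1 Introduction

Suppose that an array of quantized coefficients is to be coded with different probability models in different regions. The array may be a still image, a video or a volume. Lee [17] proposed measuring a code against the best partition of the array into $k$ rectangles, with one of $N$ distributions in each. Using the specialist algorithm SBayes [7], he obtained redundancy $O(k\log Nn)$ in polynomial time. His argument applies in every fixed dimension.

Most efficient methods for competing with a large class of segmentations are dynamic programs. Examples include context tree weighting [23], quadtree weighting and pruning [17, 19], and the hidden Markov models used for switching between sources [9, 15]. Such methods have advantages over SBayes. A Bayesian mixture gives the same code length for every order of transmission, and an optimal pruning can be sent ahead of the coefficients. Lee reported that he could not carry the hidden Markov methods from sequences to the plane, and he left efficient forward adaptation for tilings open. In this paper we ask what dynamic programming can achieve for tilings.

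The best known approach optimizes or weights over all partitions made by recursive cuts. Its redundancy is governed by the number $\tau_d(k)$ of pieces that such a partition needs in order to refine a $k$-tiling. In the plane, $\tau_2(k)\le 2k-1$ [3], so little is lost. In three dimensions, $\tau_3(k)=\Theta(k^{4/3})$ [10, 11]. Chatterjee and Goswami met this obstacle in regression [4] and later avoided it by using specialists [5].

These results concern one particular dynamic program. Another program could use subproblems that are not boxes, split them in other ways, or pass hidden state between them. Our main result, Theorem 6, shows that none of this improves the exponent. For fixed $d$ and $n\ge k$, every program built from nonnegative sums, maxima and products over disjoint sets, with $2^{k^{o(1)}}$ operations, has redundancy at least $\tau_d(k)k^{-o(1)}$. The theorem covers forward and backward adaptation together. From dimension three on, it separates the specialist method from all such programs by a polynomial factor. For hidden Markov models along a fixed scan, Theorem 5 gives a polynomial separation already in the plane, which explains the difficulty that Lee reported.

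Modeling dynamic programs as circuits without subtraction is classical [13, 22]. Lower bounds are known for particular optimization problems [14], and for representing or approximating particular distributions [16, 18]. Here no target distribution is prescribed, and a polynomial number of bits of error is allowed. From this literature we take the balanced decomposition of a circuit [12, 18, 22].

The central step, Theorem 8, transfers a lower bound for trees to a lower bound for hierarchies of arbitrary sets. Its plan comes from the simulation theorem of Raz and McKenzie [20], and from the technique of restoring min-entropy by fixing coordinates [8]. Those methods replace each variable by a much larger gadget, which would change the exponent that we want to determine. Our construction increases the number of tiles only by an arbitrarily small power of $k$. It also has to handle tilings whose difficult parts occupy a vanishing fraction of the image. We do this by following the pixels and the difficult parts together, through one nearly submodular function.

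Section 2 gives the definitions. Section 3 describes the tree methods and the methods that outperform them. Hidden Markov models are treated in Section 4 and general dynamic programming codes in Section 5.

## 2 Preliminaries

Logarithms are to base two unless a base is shown. The dimension $d$, the finite alphabet, and a class $C$ of $N\ge2$ distinct distributions on the alphabet are fixed throughout. Implied constants may depend on them.

### 2.1 Models for Images

An image $x$ assigns a symbol to each *pixel* of $\{0,\dots,n-1\}^d$. Its restriction to a set $S$ of pixels is $x_S$. A *box* is a product of intervals, and a *$k$-tiling* is a partition into at most $k$ boxes, called tiles. Assigning a member of $C$ to each tile gives a *model* $f$, under which the pixels are independent. We write $f(x_S)$ for its marginal on $S$.

A *code* is a nonnegative function $Q$ on images with $\sum_xQ(x)\le1$. Its ideal code length is $\log 1/Q(x)$. Its *redundancy* is the maximum of $\log (f(x)/Q(x))$ over images $x$ and $k$-tiling models $f$. Its *expected redundancy* is the maximum over $f$ of the mean of this quantity when $x$ is drawn from $f$. The expected redundancy is at most the redundancy. We prove upper bounds for the redundancy and lower bounds for the expected redundancy.

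### 2.2 Dynamic Programming Codes

A *circuit* is a directed acyclic graph of gates. Each gate has a set of pixels called its *scope*.

An input gate has a single pixel as its scope and computes an arbitrary nonnegative function of the symbol there. Every other gate has two inputs, each multiplied by a nonnegative constant. A *sum* or *maximum* gate has inputs with equal scopes, and a *product* gate has inputs with disjoint scopes. In each case the scope of the gate is the union of the scopes of its inputs.

The *size* of the circuit is its number of gates. A *dynamic programming code* is a code computed by a circuit whose output has all the pixels as its scope. Its size is therefore at least $n^d$. The circuit may be designed with knowledge of $k$, $n$ and $C$.

**Example 1** *The forward recursion of a hidden Markov model is a circuit whose scopes are single pixels and prefixes of the scan. Quadtree weighting is a circuit whose scopes are unions of sibling squares. Replacing sums by maxima gives the Viterbi algorithm and optimal pruning. Circuits without maximum gates are the complete and decomposable sum-product networks studied in [18].*

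### 2.3 Randomly Labeled Tilings

Choose distinct $c_0,c_1\in C$, and put
$$\rho=\sum_y\sqrt{c_0(y)c_1(y)}<1,\qquad \kappa=\log\frac{2}{1+\rho}>0 .$$
A *random labeling* of a tiling assigns $c_0$ or $c_1$ to each tile independently with equal probability. Any fixed distribution pays a constant for each tile that it has to describe.

**Lemma 2** *Let $f$ be a random labeling and let $x$ be drawn from $f$. If $S$ meets $t$ tiles and $P$ is a fixed distribution for $x_S$, then*
$$\mathbf E\sqrt{P(x_S)/f(x_S)}\le 2^{-\kappa t/2}.$$

**Proof.** Let $f'$ be an independent random labeling. By the Cauchy–Schwarz inequality, the expectation is
$$\sum_{x_S}\sqrt{P(x_S)}\;\mathbf E_f\sqrt{f(x_S)}\le\Big(\mathbf E_{f,f'}\sum_{x_S}\sqrt{f(x_S)f'(x_S)}\Big)^{1/2}.$$
The quantity in parentheses is the product of $(1+\rho^{|R\cap S|})/2$ over the tiles $R$. This is at most $2^{-\kappa t}$. □

## 3 Tree Methods

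### 3.1 Tree Partitions

A *cut* divides a box into two boxes by a hyperplane perpendicular to an axis. A *tree partition* is obtained by repeatedly cutting one of the current pieces. Given a tiling and a box $R$, let $Z(R)$ be the least number of pieces in a tree partition of $R$ with every piece inside a tile. The *tree size* of the tiling is the value of $Z$ on the whole array.

Let $\tau_d(k)$ be the largest tree size of a $k$-tiling of a $d$-dimensional box. Clearly $\tau_d(k)\ge k$, and $\tau_d(k)$ is nondecreasing in $d$. The published bounds that we use are
$$\tau_2(k)\le2k-1\ \ [3],\qquad \tau_3(k)=\Theta(k^{4/3})\ \ [10,11].\tag{1}$$

Duplicating a slice of the array changes neither the number of tiles nor the tree size. Along each axis, the tiles of a $k$-tiling start at no more than $k$ different coordinates. Hence $\tau_d(k)$ is attained on every cube of side at least $k$.

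We also need to know that $\tau_d$ does not grow abruptly. The proof is a counting argument in the manner of [6].

**Lemma 3** *For $1\le k_0\le k$, we have $\tau_d(k)\le2(k/k_0)^{6d}\,\tau_d(k_0)$.*

**Proof.** Take a tiling with $t\ge2$ tiles. Any two tiles are separated along some axis. So, along one axis, there are at least $t^2/(4d)$ ordered pairs $(R,R')$ with $R$ entirely before $R'$.

Let $j=\lceil t/(8d)\rceil$. At most $2(j-1)t<t^2/(4d)$ pairs have $R$ among the $j-1$ tiles that end first or $R'$ among the $j-1$ tiles that start last. A cut between the members of any other separated pair leaves at least $j$ whole tiles on each side. Each side therefore meets at most $(1-1/(8d))t$ tiles.

Apply this to both sides for $\lceil 8d\ln(k/k_0)\rceil$ rounds. The result is at most $2(k/k_0)^{6d}$ boxes, each meeting at most $k_0$ tiles. □

### 3.2 Forward and Backward Adaptation

The following is the usual recursion over all cuts; compare [3, 4, 23]. For each box $R$, put
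$$Q_R=\frac1{2N}\sum_{c\in C}\prod_{v\in R}c(x_v)+\frac1{2dn}\sum_{\text{cuts }(R',R'')\text{ of }R}Q_{R'}Q_{R''}.\tag{2}$$
On the whole image this is a Bayesian mixture, up to normalization, and it gives backward adaptation. Replacing every addition by a maximum gives forward adaptation with the best tree partition.

**Proposition 4** *Both versions of (2) are dynamic programming codes of size $O((N+n)n^{2d})$, with redundancy at most $\tau_d(k)\log(4dNn)$ for every $k$.*

**Proof.** There are at most $n^{2d}$ boxes, each with at most $dn$ cuts. Each product over $R$ is obtained from two smaller ones. This gives the size, and induction gives $\sum_{x_R}Q_R\le1$. A labeled tree partition with $t$ pieces appears with weight $(2N)^{-t}(2dn)^{-(t-1)}$. Every $k$-tiling model is represented by one with $t\le\tau_d(k)$. □

### 3.3 Methods Outside Dynamic Programming

Two polynomial time methods have redundancy nearly linear in $k$ for every fixed $d$.

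The first is backward adaptive. SBayes with $m$ specialists loses at most $k\log m$ bits against any $k$ specialists whose regions partition the data [7], [17, Theorem 2]. One specialist for each box and each member of $C$ gives redundancy at most $k\log(Nn^{2d})$.

The second is forward adaptive, and is the greedy method of Thaper et al. [21] applied to code length. Assume for this paragraph that all probabilities in $C$ are positive. Start with a fixed distribution at every pixel. A message of $\lambda=\lceil\log(Nn^{2d}+1)\rceil$ bits either stops the process or overwrites one box with one distribution. Keep sending the best overwrite while it saves more than $\lambda$ bits on the coefficients.

If the coefficients currently cost $\Delta>0$ bits more than under a model $f$, then the savings offered by the tiles of $f$ add up to $\Delta$. The best overwrite thus saves at least $\Delta/k$. After $O(k\log n)$ steps we have $\Delta\le1$, and if the process stops sooner then $\Delta\le k\lambda$. Every step reduces the total length, so the redundancy is $O(k\log^2n)$.

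## 4 Hidden Markov Models

A *scan* is a fixed ordering of the pixels. Each place in the scan turns a distribution $Q$ into a matrix, with rows indexed by the past and columns by the future. We say that $Q$ has *rank at most $s$* along the scan if all these matrices do. This holds for a hidden Markov model with $s$ states, even if its parameters vary with position. It also holds for linear recursions with $s$ state variables and coefficients of either sign.

**Theorem 5** *Let $n\ge k$, $s\ge2$ and $B=\lceil 2\kappa^{-1}\log s\rceil$. A distribution of rank at most $s$ along some scan has expected redundancy at least $\lfloor (k/B)^d\rfloor\log s$.*

**Proof.** Marginalizing increases neither rank nor relative entropy. So we may restrict attention to a corner cube of side $k$, since every tiling of that cube extends to the image by enlarging its boundary tiles. We may assume that $J=\lfloor(k/B)^d\rfloor\ge1$. Divide the scan of the cube into segments $S_1,\dots,S_J$, each with at least $B^d$ pixels.

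The conditional distributions of $x_{S_j}$ given the past span a space of dimension at most $s$. Among them, choose a basis with determinant of largest absolute value (a barycentric spanner [2]). By Cramer's rule, each conditional distribution has coefficients of absolute value at most one in this basis. It is therefore at most $sP_j$ pointwise, where $P_j$ is the average of the basis. Hence
$$Q(x)\le\prod_{j=1}^JsP_j(x_{S_j}).$$

Choose an axis at random, tile the cube by the $k$ slices perpendicular to it, and label them at random. If $S_j$ meets $t_i$ slices perpendicular to axis $i$, then $t_1\cdots t_d\ge B^d$. The average of the $t_i$ is thus at least $B$. Lemma 2 and Jensen's inequality give
$$\mathbf E\log \frac{f(x_{S_j})}{P_j(x_{S_j})}\ge\kappa B\ge2\log s.$$
Summing over $j$ gives $\mathbf E\log(f(x)/Q(x))\ge J\log s$. Some model does at least as badly as this average. □

In the plane, with $n$ and $s$ polynomial in $k$, the bound is $\Omega(k^2/\log k)$. The methods of Section 3 all have redundancy nearly linear in $k$ there.

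## 5 General Dynamic Programming Codes

A general circuit can use a different decomposition for each image, as (2) does. No single division into segments will work against it. Nevertheless, we have the following bound.

**Theorem 6** *Fix $d$ and $C$. Let $k\to\infty$, with $n\ge k$ and $\log s=k^{o(1)}$. Every dynamic programming code of size at most $s$ for images of side $n$ has expected redundancy at least*
$$\tau_d(k)\,k^{-o(1)}$$
*relative to the $k$-tilings.*

Equivalently, for each $\epsilon>0$ there is a $\delta>0$ such that, for large $k$ and all $n\ge k$, expected redundancy below $\tau_d(k)k^{-\epsilon}$ requires size at least $2^{k^\delta}$.

The proof has three parts. We first show that a circuit processes each image through a hierarchy of sets taken from a limited pool. We then scramble a difficult tiling so that no hierarchy from the pool separates its tiles cheaply. Finally, Lemma 2 turns this into code length.

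### 5.1 From Circuits to Hierarchies

For a nonzero function $Q$ computed by a circuit, let $\bar Q$ be the probability distribution on its scope that is proportional to $Q$. The next lemma is the decomposition of [12, 18, 22], adapted to allow maximum gates.

**Lemma 7** *Let $Q\ne0$ be computed by a circuit of size at most $s$ with scope $V$, where $|V|\ge2$. There are at most $s$ pairs $(Q_j',Q_j'')$ of nonzero functions, each computed by a circuit of size at most $s$, such that*
$$\bar Q\le s\max_j\bar Q_j'\bar Q_j''\tag{3}$$
*pointwise. The scopes in each pair partition $V$ into two sets of size at most $2|V|/3$.*

**Proof.** Walk down from the output, always to an input with the larger scope. Stop at the first gate $g$ whose scope has size at most $2|V|/3$. That size exceeds $|V|/3$. Let $Q'$ be the function computed at $g$.

For each gate $u$, let $A_u$ be its value when $g$ is replaced by zero. Define $B_u$ as follows. Put $B_g=1$, and put $B_u=0$ if $u$ does not depend on $g$. At any other sum or maximum gate, apply the operation of the gate to the $B$ values of its inputs. At any other product gate, exactly one input depends on $g$, because the scopes are disjoint. Apply the gate to the $B$ value of that input and the original value of the other input.

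By induction, the original value of $u$ lies between $\max(A_u,Q'B_u)$ and $A_u+Q'B_u$. Writing $A$ and $Q''$ for the $A$ and $B$ values of the output, we get
$$\max(A,Q'Q'')\le Q\le A+Q'Q''.$$
Remove zero gates and absorb constants into the wires. Then $Q''$ is zero or has a circuit of size at most $s$ on the complement of the scope of $g$. Likewise, $A$ is zero or has a circuit on $V$ with fewer gates than before.

Repeating the argument on $A$ gives at most $s$ nonzero products with $Q_j'Q_j''\le Q\le\sum_jQ_j'Q_j''$. The total mass of each product is at most that of $Q$, so (3) follows. □

Apply Lemma 7 recursively to a code $Q\neq0$ and to all the factors that arise. The recursion has depth at most $D=\lceil\log_{3/2}n^d\rceil=O(\log s)$. It produces a *pool* of at most
$$G=(2s)^{D+1}$$
distributions, which depends only on the circuit. For a given image $x$, choose a maximizing pair in (3) at each step. This gives a binary tree of pool members, with single pixels as the scopes of its leaves. We call it the *parse* of $x$.

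Let $\mathcal S$ be a collection of subsets of a cube. A *hierarchy from $\mathcal S$* is a binary tree whose nodes are members of $\mathcal S$, whose root is the cube, and in which the two children of an internal node partition it. Empty sets are allowed. The scopes in a parse form a hierarchy.

### 5.2 Scrambled Tilings

Put $\beta=d+5$ and fix an integer $L>\beta$. Let $\Lambda$ be a large integer. In this subsection and the next, $o(1)$ refers to $\Lambda\to\infty$ with $d$ and $L$ fixed. We work in the cube of side $\Lambda^{L^2}$. Each coordinate is written with $L^2$ digits in base $\Lambda$, grouped into $L$ *blocks* of $L$ digits.

A *shape* is a vector $p\in\{0,\dots,L^2\}^d$, and $|p|=\sum_ip_i$. Shapes are ordered coordinatewise, with minimum $\wedge$ and maximum $\vee$. A *$p$-cell* is the box obtained by fixing the first $p_i$ digits of coordinate $i$, for every $i$. If a pixel or cell $y$ lies in a $p$-cell, we call that cell $y^p$. A shape and its cells are *coarse* if every $p_i$ is a multiple of $L$.

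Let $\mathcal T_0$ be any tiling of a cube of side $\Lambda^{L^2-\beta L}$, with tree size $Z_0$. Place a copy of $\mathcal T_0$ in each cell of shape $(\beta L,\dots,\beta L)$. Subdivide every tile into coarse cells, using at most $2L\Lambda^L$ intervals along each axis. This gives a tiling $\mathcal T$ with
$$|\mathcal T|\le(2L)^d\Lambda^{d(\beta+1)L}\,|\mathcal T_0|.\tag{4}$$
From now on $Z(\cdot)$ refers to $\mathcal T$. Its value on each copy is at least $Z_0$.

A *scrambling* $\alpha$ has one *entry* for each axis and each string of between $1$ and $L$ blocks. The value of an entry is a block. On each axis, $\alpha$ maps the string $y_1\cdots y_j$ to
$$\alpha(y_1)\,\alpha(y_1y_2)\cdots\alpha(y_1\cdots y_j).$$
It thus sends each coarse cell to a cell of the same shape, and it preserves inclusion. It need not be one-to-one.

The coarse cells $e$ with $\alpha(e)\in\mathcal T$ form a tiling, which we call $\mathcal T_\alpha$. When the entries are independent and uniform, each tile of $\mathcal T$ is the image of one cell on average. By Markov's inequality, at least half of all scramblings satisfy $|\mathcal T_\alpha|\le2|\mathcal T|$. Call these scramblings *economical*.

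**Theorem 8** *Let $\mathcal S$ be a collection of subsets of the cube, and suppose that $B$, $D$ and $\log|\mathcal S|$ are at most $\Lambda^{o(1)}$. For large $\Lambda$, there is an economical $\alpha$ with the following property. Every hierarchy from $\mathcal S$ of depth at most $D$, in which each leaf meets fewer than $B$ tiles of $\mathcal T_\alpha$, has more than $Z_0/\Lambda^2$ leaves.*

We will use a standard way of making a set nearly uniform; see [1].

**Lemma 9** *Let $J$ partitions of a finite nonempty set $X$ be given, and put $P=(1+\log|X|)^J$. There is a subset $X'$ with $|X'|\ge|X|/(2P)$ such that, in each partition, the nonempty intersections of the classes with $X'$ have sizes within a factor $4JP$ of one another.*

**Proof.** There are powers of two $t_1,\dots,t_J$ and at least $|X|/P$ elements whose class in partition $j$ has size in $[t_j,2t_j)$ for every $j$. Keep only these elements. They meet at most $|X|/t_j$ classes of partition $j$. Whenever a class of partition $j$ has a nonempty remainder smaller than $t_j/(2JP)$, delete that remainder. At most $|X|/(2P)$ elements are deleted in all. □

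### 5.3 Proof of Theorem 8

Put $K=Z_0/\Lambda^2$. We may assume that $K\ge1$. Suppose that every economical $\alpha$ has a hierarchy of the stated kind with at most $K$ leaves, and fix one for each $\alpha$.

We will descend through many of these hierarchies at once. At the same time we cut cells of the unscrambled tiling $\mathcal T$, keeping pieces on which $Z$ is large. The hierarchies will reach their leaves while these pieces still have $Z>1$, and this will give a contradiction.

**The state.** We maintain a coarse shape $a$, a shape $p\ge a$, a nonempty set $S$ of pixels, a nonempty set $U$ of $p$-cells, a set $\mathcal A$ of economical scramblings, a real number $\zeta$ and a counter $t$. They satisfy the following conditions.

(i) $S$ lies in one $a$-cell $e$, and all members of $U$ lie in one $a$-cell $e'$. Every $\alpha\in\mathcal A$ has $\alpha(e)=e'$.

(ii) $Z(u)\ge\Lambda^\zeta$ for every $u\in U$.

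(iii) For each $\alpha\in\mathcal A$, some node of its hierarchy contains $S$ and has at most $\max(1,K\Lambda^{-t})$ leaves in its subtree.

(iv) $\mathcal A$ contains at least a fraction $2^{-\Lambda^{o(1)}}$ of all scramblings.

Define $H_S(r)$ by letting $\Lambda^{-H_S(r)}$ be the largest fraction of $S$ in one $r$-cell. For $r\le p$, define $H_U(r)$ in the same way. For coarse $r\ge a$, put
$$m(r)=H_S(r)+H_U(r\wedge p)-\Big(1+\frac\beta L\Big)(|r|-|a|),\qquad \mu=\min_rm(r).\tag{5}$$
Since $m(a)=0$, we always have $\mu\le0$. Passing to a fraction $\Lambda^{-y}$ of $S$, or of $U$, lowers each $m(r)$ by at most $y$.

After every step we apply Lemma 9 to $S$, for the partitions into coarse $r$-cells, and to $U$, for the partitions into $(r\wedge p)$-cells. This preserves (i)–(iv) and lowers $\mu$ by at most $o(1)$. Afterwards, the occupied cells of each shape hold equal numbers of members, up to a factor $\Lambda^{o(1)}$.

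Consequently $H_S(r)$ is within $o(1)$ of the Shannon entropy, to base $\Lambda$, of $v^r$ for a uniform $v\in S$. The corresponding statement holds for $H_U(r\wedge p)$. Submodularity of entropy gives
$$m(r\wedge r')+m(r\vee r')\le m(r)+m(r')+o(1).\tag{6}$$

Initially $a=0$, $p=(\beta L,\dots,\beta L)$, $t=0$ and $\zeta=\log_\Lambda Z_0$. The set $S$ is the whole cube, $U$ contains all $p$-cells, and $\mathcal A$ contains all economical scramblings. Then
$$m(r)=\sum_i\big(\min(r_i,\beta L)-\beta r_i/L\big)\ge0,$$
so $\mu=0$.

**The process.** While $t<\lceil\log_\Lambda K\rceil$, perform the first applicable step below.

1. *Descend*, if $\mu\ge-(d+1)$.
2. *Cut* along an axis $i$, if every coarse $r\ge a$ with $r_i\le p_i$ has $m(r)>\mu+1$.
3. *Match*, otherwise.

We will show that these steps increase $t$, $|p|$ and $|a|$ respectively. As $K\le\Lambda^{dL^2}$, the number of steps is then bounded in terms of $d$ and $L$, and the $o(1)$ errors add up to $o(1)$. We will also show that a descent lowers each of $\mu$ and $\zeta+\mu$ by at most $1+o(1)$, and that the other steps lower them by at most $o(1)$. By the condition for a descent, it follows inductively that
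$$\mu\ge-(d+3)\tag{7}$$
at all times.

**Descend.** For $\alpha\in\mathcal A$, take the node given by (iii). Its subtree has at most $K\Lambda^{-t}$ leaves, since $K\Lambda^{-t}>1$. Within this subtree, consider the highest nodes having at most $\max(1,K\Lambda^{-t-1})$ leaves. Their proper ancestors in the subtree number fewer than $\Lambda$ at each depth. So there are at most $\Lambda D+1$ such nodes, and one of them contains at least a fraction $1/(\Lambda D+1)$ of $S$.

For at least a fraction $1/|\mathcal S|$ of $\mathcal A$, this node is the same member of $\mathcal S$. Keep these scramblings, intersect $S$ with that member, and increase $t$ by one. Conditions (i)–(iv) hold, $\zeta$ is unchanged, and $\mu$ falls by at most $1+o(1)$.

**Cut.** A minimizer of $m$ has $r_i>p_i$, so $p_i<L^2$. Each $u\in U$ splits into $\Lambda$ *children* according to the next digit of coordinate $i$. The split can be made by cuts, so the values of $Z$ on the children sum to at least $Z(u)\ge\Lambda^\zeta$.

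For some $j$, the $j$th largest of these values is at least $\Lambda^\zeta/(j(1+\ln\Lambda))$, since otherwise their sum would be too small. Round $j$ down to a power of two. At least a fraction $1/(1+\log\Lambda)$ of the cells $u$ give the same rounded value, which we write as $\Lambda^\Delta$ with $0\le\Delta\le1$. Keep these cells, replace each by its $\Lambda^\Delta$ children of largest $Z$, and increase $p_i$ by one. Condition (ii) holds after $\zeta$ is lowered by $\Delta+o(1)$.

Now consider a coarse $r\ge a$, and compare $r_i$ with the old value of $p_i$. If $r_i\le p_i$, then all children of a cell remain in the same $(r\wedge p)$-cell. So $m(r)$ falls by at most $o(1)$ and remains at least $\mu+1-o(1)$.

If $r_i>p_i$, then a cell of the new shape $r\wedge p$ contains at most one child of each old member of $U$. The parents of these children all lie in one cell of the old shape $r\wedge p$. The largest count in a cell has therefore not increased, while $|U|$ has been multiplied by at least $\Lambda^{\Delta-o(1)}$. So $m(r)$ rises by at least $\Delta-o(1)$.

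Thus $\mu$ rises by at least $\Delta-o(1)$, which pays for the change in $\zeta$.

**Match.** Here $\mu<-(d+1)$. For each axis $i$ there is a coarse shape $r^{(i)}\ge a$ with $r^{(i)}_i\le p_i$ and $m(r^{(i)})\le\mu+1$. Let $r=r^{(1)}\wedge\dots\wedge r^{(d)}$. Then $a\le r\le p$. Repeated use of (6), together with $m\ge\mu$, gives
$$m(r)\le\mu+d+o(1)<0.\tag{8}$$
In particular, $r\ne a$.

We claim that at least half of the $\alpha\in\mathcal A$ satisfy $\alpha(v^r)=u^r$ for some $v\in S$ and $u\in U$.

To prove this, *expose* each entry of $\alpha$ independently with probability $1/\Lambda$. The image of $v^r$ depends on $(|r|-|a|)/L$ entries beyond those that determine the image of $e$. Call $(v,u)$ a *visible match* if all these entries are exposed and equal the corresponding blocks of $u^r$. For $\alpha\in\mathcal A$, a visible match implies $\alpha(v^r)=u^r$, by (i).

First let $\alpha$ be uniform over all scramblings. A given pair is a visible match with probability
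$$\pi(r)=\Lambda^{-(1+1/L)(|r|-|a|)}.$$
Take two pairs $(v,u)$ and $(\tilde v,\tilde u)$. Let $q$ be the largest coarse shape with $a\le q\le r$ and $v^q=\tilde v^q$. The two pairs share exactly the entries between $a$ and $q$. They are both visible matches with probability $\pi(r)^2/\pi(q)$ if $u^q=\tilde u^q$, and with probability zero otherwise.

The fraction of pairs of pairs with $v^q=\tilde v^q$ and $u^q=\tilde u^q$ is at most $\Lambda^{-H_S(q)-H_U(q)}$. So the number $X$ of visible matches satisfies
$$\frac{\mathbf EX^2}{(\mathbf EX)^2}\le\sum_{q}\frac{\Lambda^{-H_S(q)-H_U(q)}}{\pi(q)}=\sum_{q}\Lambda^{-m(q)-(\beta-1)(|q|-|a|)/L},$$
where the sums run over coarse $q$ with $a\le q\le r$. The term $q=a$ equals one. By (7) and $\beta=d+5$, every other term is at most $1/\Lambda$. Hence $X>0$ with probability $1-o(1)$.

Now let $\alpha$ be uniform on $\mathcal A$. By (iv), its relative entropy with respect to a uniform scrambling is at most $\Lambda^{o(1)}$. Expand this by the chain rule, with one term for each entry. The corresponding term for an exposed entry, conditioned only on the earlier exposed entries, is no larger. Each entry is exposed with probability $1/\Lambda$, so the exposed positions and values together have relative entropy at most $\Lambda^{-1+o(1)}$ with respect to the uniform case. They determine $X$. By Pinsker's inequality, $X>0$ still holds with probability $1-o(1)$. This proves the claim.

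There are at most $\Lambda^{2dL^2}$ pairs $(v,u)$. So one pair satisfies $\alpha(v^r)=u^r$ for at least a fraction $\frac12\Lambda^{-2dL^2}$ of $\mathcal A$. Keep these scramblings, restrict $S$ to $v^r$ and $U$ to $u^r$, and replace $a$ by $r$. Conditions (i)–(iv) hold, with $\zeta$ unchanged.

Because the occupied cells were nearly equal, the retained fractions of $S$ and $U$ are at least $\Lambda^{-H_S(r)-o(1)}$ and $\Lambda^{-H_U(r)-o(1)}$. For coarse $q\ge r$, the new value of $m(q)$ is therefore at least
$$m(q)-m(r)-o(1)\ge-d-o(1),$$
by (8). So $\mu$ has increased.

**The contradiction.** The process ends with $t=\lceil\log_\Lambda K\rceil\le\log_\Lambda Z_0-1$. At that point
$$\zeta\ge\zeta+\mu\ge\log_\Lambda Z_0-t-o(1)>0.$$
By (ii), no member of $U$ lies inside a tile of $\mathcal T$.

Take any $\alpha\in\mathcal A$. By (iii), $S$ lies in a leaf of its hierarchy. So some tile $R$ of $\mathcal T_\alpha$ contains at least a fraction $1/B$ of $S$. Let $q$ be the shape of $R$, and put $r=q\vee a$. Then
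$$H_S(r)\le\log_\Lambda B=o(1),\qquad H_U(r\wedge p)\le|r|-|a|.$$
If $r\ne a$, these give $m(r)\le-\beta+o(1)$, contrary to (7). Hence $q\le a$, and $R$ contains $e$. The tile $\alpha(R)$ of $\mathcal T$ then contains $e'$, and with it every member of $U$. This is a contradiction. □

### 5.4 Proof of Theorem 6

Fix $L>2d\beta$, and put
$$\Lambda=\lfloor k^{1/L^2}\rfloor,\qquad k_0=\Lambda^{L^2-2d\beta L}.$$
By Section 3.1, there is a $k_0$-tiling $\mathcal T_0$ of the cube of side $\Lambda^{L^2-\beta L}$ with tree size $\tau_d(k_0)$. Since $\Lambda^{L^2}\le n$, the cube of Section 5.2 fits in a corner of the image. The rest of the image can be divided into at most $d$ boxes.

Let $Q$ be the code, which we may assume is nonzero. Take its pool and the numbers $D$ and $G$ from Section 5.1. Let $\mathcal S$ consist of the scopes of the pool members, intersected with the corner cube. Put
$$B=\big\lceil\kappa^{-1}D\,(1+\log s+4\log 2G)\big\rceil=O(\log^3s).$$
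The hypotheses of Theorem 8 hold, because $\log s=\Lambda^{o(1)}$. Let $\alpha$ be the scrambling that it provides. By (4), for large $k$, the tiling $\mathcal T_\alpha$ and the outer boxes form a $k$-tiling.

Label this tiling at random, and draw $x$ from the resulting model $f$. Apply Lemma 2 and Markov's inequality to each pool member. With probability at least $1/2$, every pool member $P$, with scope $S$ meeting $t(S)$ tiles, satisfies
$$\log\frac{f(x_S)}{P(x_S)}\ge\kappa\,t(S)-2\log2G.\tag{9}$$
Assume that this event occurs.

Call a node in the parse of $x$ *rich* if its scope meets at least $B$ tiles of $\mathcal T_\alpha$. Ancestors of rich nodes are rich, and single pixels are not. Let $W$ be the number of rich nodes. Pruning the parse at the highest nodes that are not rich gives a hierarchy from $\mathcal S$ with $W+1$ leaves. By Theorem 8,
$$W+1>\tau_d(k_0)/\Lambda^2 .$$
In particular, $W\ge1$ for large $k$.

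Prune further, by making a leaf of every rich node that has no rich child. Each path contains at most $D$ rich nodes, so there are now at least $W/D$ rich leaves. There are at most $2W$ leaves in all, and at most $W$ internal nodes. Use $Q\le\bar Q$ at the root, (3) at each internal node, and (9) at each leaf. The scopes of the leaves partition the image, so
$$\log\frac{f(x)}{Q(x)}\ge\frac{\kappa BW}{D}-4W\log2G-W\log s\ge W.$$

The negative part of $\log(f(x)/Q(x))$ has mean at most $\mathbf E[Q(x)/f(x)]/\ln2<2$. So the expected redundancy is at least
$$\frac{\tau_d(k_0)}{2\Lambda^2}-3.$$
By Lemma 3, this is at least $\tau_d(k)k^{-O(1/L)}$ for large $k$, with an implied constant that depends only on $d$. Since $L$ can be arbitrarily large, the theorem follows. □

Combining Theorem 6 with (1), Proposition 4 and Section 3.3 gives the following separation.

**Corollary 10** *Let $k\to\infty$ with $k\le n\le2^{k^{o(1)}}$. For every fixed $d\ge3$, dynamic programming codes of size $2^{k^{o(1)}}$ have redundancy at least $k^{4/3-o(1)}$, while SBayes has redundancy at most $k^{1+o(1)}$ and runs in time polynomial in $n$. For $d=3$, the recursion (2) attains the exponent $4/3$.*

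## 6 Discussion

Theorem 6 concerns the circuits of Section 2.2 and does not bound all efficient algorithms. SBayes escapes it by renormalizing its weights after each pixel, so that overlapping regions interact through division. The greedy code escapes it by overwriting regions. Neither method needs a hierarchy of disjoint sets.

We have not determined whether some other polynomial time method can be exactly Bayesian, with marginals computable in every order, and have redundancy nearly linear in $k$ in three dimensions. Corollary 10 shows that a sum-product network cannot do this. Theorem 5 allows negative coefficients along a fixed scan, but our proof for general circuits uses nonnegativity. It would also be interesting to replace the factor $k^{o(1)}$ in Theorem 6 by a power of $\log s$.

## 7 Conclusions

For every fixed dimension and $n\ge k$, dynamic programming codes of size $2^{k^{o(1)}}$ cannot improve on trees of axis-parallel cuts by more than a factor $k^{o(1)}$ in redundancy against $k$-tilings. This holds for both weighting and pruning. The resulting exponent is $1$ in the plane and $4/3$ in three dimensions. Hidden Markov models with $2^{k^{o(1)}}$ states along a fixed scan have redundancy at least $k^{d-o(1)}$. The specialist method therefore has a polynomial advantage over these hidden Markov models from dimension two, and over these dynamic programming codes from dimension three.
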